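\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The limits of the speedup under quadratic growth:\\ Parallel gradient queries beat every sequential method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $L$-smooth, $\mu$-strongly convex functions, the best first-order methods converge like $e^{-2\sqrt q\,k}$ for small $q=\mu/L$, and evaluating many gradients in parallel does not improve this rate. When strong convexity is relaxed to quadratic growth, the best known constant in the exponent is $2(\sqrt2-1)\approx0.828$. We prove that, in this class, parallel queries do improve the optimal rate, even in infinite dimension. As the number of queries per round grows, the optimal constant tends to an explicit number $c_\star\approx0.854$, approached by a swarm of inertial particles that share one auxiliary sequence. Every deterministic method with one query per round has a constant strictly below $c_\star$. Hence no zero-chain function can give the sharp sequential lower bound, and our proof uses an oracle that reacts to the friction of the method. We also give a sequential method with periodic coefficients whose constant exceeds $0.83$, without assuming that the minimizer is unique.
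\end{abstract}

\section{Introduction}

Let $H$ be an infinite-dimensional real Hilbert space, and let $f:H\to\R$ be convex and $L$-smooth, with minimum $f^*$ attained on a nonempty set $S$. We study the minimization of $f$ under the \emph{quadratic growth} condition
\begin{equation}\label{QG}
f(x)-f^*\ge\frac\mu2\dist(x,S)^2,\qquad x\in H.
\end{equation}
We normalize $L=1$, so that $\mu$ equals $q:=\mu/L\in(0,1)$. The class of such functions with a unique minimizer $x^*$ is denoted by $\F_q$. A method has \emph{constant} $c$ if its worst-case error after $k$ rounds decays like $\exp(-(c+o(1))\sqrt q\,k)$, where $o(1)$ refers to $q\to0$.

\medskip\noindent{\bf The speedup of accelerated methods.}
For strongly convex functions, the Triple Momentum Method \cite{TMM} and the Information Theoretic Exact Method \cite{ITEM} have constant $2$, which is optimal \cite{DT}. Exact rates of other constant-coefficient methods on that class were recently found in \cite{PS,PT}. Wang and Peypouquet \cite{WP} traced this speedup to the coefficient $\gamma\in[1,2]$ in an explicit discretization of
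\begin{equation}\label{HB}
\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0,
\end{equation}
and used $\gamma=2$ to improve the rate under \eqref{QG}. The known guarantees under \eqref{QG} are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
{\bf Method}&{\bf Constant}&{\bf Unique minimizer}\\ \hline
Restarted fast gradient method \cite{NNG}&$1/e$&not required\\ \hline
V-FISTA \cite{ADLR}&$1/2$&not required\\ \hline
Heavy ball scheme \cite{ADR}&$2-\sqrt2$&required\\ \hline
Discretization of \eqref{HB} with $\gamma=2$ \cite{WP}&$2(\sqrt2-1)$&required\\ \hline
\end{tabular}
\end{center}
These works leave open how far the speedup can be pushed.

\medskip\noindent{\bf Parallel queries.}
Lower bounds are usually proved with a \emph{zero-chain} function, whose gradient discloses one new coordinate at a time, combined with a resisting oracle \cite{NY}. Such a bound does not depend on how many points are queried in each round. The exact bounds for smooth convex \cite{Drori} and smooth strongly convex \cite{DT} functions are of this type, and sequential methods attain them. In those classes, parallel queries therefore do not even improve a constant. Lower bounds for parallel methods in high dimension also appear in \cite{Nem,DG}. Parallelism is known to help when the dimension is limited \cite{BJLLS}, and it has been used to cope with unknown parameters \cite{RG}. Neither effect is present here.

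A \emph{method of width $m$} knows $q$ and starts from a given point $x_0$. In each round it chooses $m$ points of $H$, as an arbitrary deterministic function of the previous answers, and receives $f$ and $\nabla f$ at these points. After $N$ rounds it outputs a point $\hat x$. Set
\[
\varepsilon_m(N,q)=\inf_{\text{methods}}\ \sup_{f\in\F_q}\frac{f(\hat x)-f^*}{f(x_0)-f^*},\qquad
r_m(q)=\lim_{N\to\infty}\frac{-\ln\varepsilon_m(N,q)}N .
\]
The limit exists because restarting makes $\varepsilon_m$ submultiplicative in $N$. Let $c_m^-$ and $c_m^+$ be the lower and upper limits of $r_m(q)/\sqrt q$ as $q\to0$. Both are nondecreasing in $m$.

\medskip\noindent{\bf Our contribution.}
Let $R$ be the radius of convergence of $\sum_{n\ge1}b_nx^n$, where
\begin{equation}\label{bn}
b_1=\frac23,\qquad b_n=\frac{n+1}{2n+1}\sum_{i=1}^{n-1}b_ib_{n-i}\quad(n\ge2).
\end{equation}
Put $K=1/R$ and $c_\star=\sqrt{K/2}$. We prove that $0.845<c_\star<0.871$. Numerical integration, which the proofs do not use, gives $c_\star\approx0.854$.

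\begin{theorem}\label{main}
We have
\[
0.83<c_1^-\le c_1^+<c_\star=\lim_{m\to\infty}c_m^-=\lim_{m\to\infty}c_m^+ .
\]
In particular, there are a fixed width $m$ and a number $\epsilon>0$ such that $r_m(q)\ge(1+\epsilon)\,r_1(q)$ for all sufficiently small $q$.
\end{theorem}

\begin{enumerate}
\item The central claim is the strict inequality $c_1^+<c_\star$. A parallel method with predetermined coefficients has a better linear rate than every deterministic sequential method, including those with unlimited memory and adaptive steps. The gain is small, but we know of no other standard class of smooth convex functions where there is any gain in the dimension-free regime. It also follows that zero-chain functions cannot determine the sequential complexity of $\F_q$.
\item The limit of the speedup is exactly $c_\star$. In particular, the constant $2$ of the strongly convex case is out of reach at any width.
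\item The constant $2(\sqrt2-1)$ of \cite{WP} is not optimal, even with one gradient per iteration. Our sequential method exceeds it for an arbitrary solution set $S$.
\end{enumerate}
We do not determine the exact sequential constant, and our lower bounds are proved for deterministic methods.

\medskip\noindent{\bf Organization of the paper.}
Section \ref{S:dyn} introduces a system of coupled inertial particles and identifies $c_\star$. Section \ref{S:alg} discretizes it and proves the convergence rates. Section \ref{S:low} contains the lower bounds, first for arbitrary width and then for width one. Three technical proofs are given in the appendices.

\section{Inertial dynamics}\label{S:dyn}

In this section, we describe the continuous-time model behind our algorithms, and reduce the choice of its coefficients to a scalar problem.

\subsection{A swarm of inertial particles}

Consider finitely many particles $y_j$, with masses $\nu_j>0$ and nondecreasing $C^1$ weights $w_j:[0,\infty)\to(0,1]$, together with a common center $z$. Writing $u_j=y_j-z$, the system is
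\begin{equation}\label{SW}
\dot y_j=-\frac{\dot w_j}{w_j}\,u_j,\qquad
\frac d{dt}\sum_j\nu_jw_j^2u_j=\frac1q\sum_j\nu_j\dot w_j\nabla f(y_j).
\end{equation}
A particle stops when its weight reaches $1$. We use the energy
\[
W=\sum_j\nu_jw_j\big(f(y_j)-f^*\big)+\frac q2\sum_j\nu_jw_j^2\big(\|z-x^*\|^2-\|y_j-x^*\|^2\big),
\]
which extends the energies with a negative distance term from \cite{ADR,WP} to several particles.

\begin{proposition}
Let $f\in\F_q$ and $\sigma=\sum_j\nu_jw_j^2$. Along the solutions of \eqref{SW}, $W$ is nonincreasing and $W\ge\frac q2\sigma\|z-x^*\|^2$.
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{QG} and $w_j^2\le w_j$. Take $x^*=0$ and $V=\sum_j\nu_jw_j^2u_j$, so that
\[
W=\sum_j\nu_jw_j(f(y_j)-f^*)-\frac q2\sum_j\nu_j\|w_ju_j\|^2-q\ip zV.
\]
By convexity, the derivative of the first term is at most $q\ip z{\dot V}$. Since $\frac d{dt}(w_ju_j)=-w_j\dot z$, the derivative of the second is $q\ip{\dot z}V$. Hence $\dot W\le0$.
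\end{proof}

If only one particle moves, eliminating $z$ gives \eqref{HB} with $\beta=0$, a time-dependent $\alpha$, and $\gamma=\frac1{q\sigma}\sum_j\nu_j\dot w_j^2/w_j$. We shall see that the stability limit $\gamma\le2$ of \cite{WP} keeps this form for the whole swarm.

We use particles indexed by $j\in\Z$, with $\nu_j=e^{j\theta}$ and $w_j(t)=a(c\sqrt q\,t-j\theta)^2$. Let $\theta,c>0$, and let $a:\R\to[0,1]$ be nondecreasing and locally Lipschitz, with $a=1$ on $[0,\infty)$ and $\int e^{-t}a^2\,dt<\infty$. We call $(a,\theta,c)$ \emph{admissible} if
\begin{equation}\label{adm}
2c^2\sum_{j\in\Z}e^{j\theta}\,\dot a(t-j\theta)^2\le\sum_{j\in\Z}e^{j\theta}a(t-j\theta)^4\qquad\text{for a.e. }t.
\end{equation}
This is the condition $\gamma\le2$.

\subsection{The limiting constant}

The following function drives both the algorithms and the lower bounds. The proof is in Appendix \ref{A:P}.

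\begin{lemma}\label{L:P}
We have $0.66<R<0.7$. The function $P(w)=1-\sum_{n\ge1}b_n(Rw)^n$ is continuous and strictly decreasing on $[0,1]$, and analytic on $[0,1)$. Moreover, $P(0)=1$, $P(1)=0$, and
\begin{equation}\label{phi}
\varphi(w):=K\int_0^wP(s)\,ds=w^2+KwP(w)^2,\qquad w\in[0,1].
\end{equation}
\end{lemma}

In particular, $1<K<2$, $\varphi$ is concave, $\varphi(1)=1$, and $w\le\varphi(w)\le Kw$.

Let $a:\R\to[0,1]$ be Lipschitz, zero near $-\infty$ and constant near $+\infty$. By \eqref{phi}, the derivative of $e^{-t}\varphi(a^2)$ is $e^{-t}\big(2KaP(a^2)\dot a-a^4-Ka^2P(a^2)^2\big)$. Its integral is zero, which gives the Hardy-type identity
\begin{equation}\label{hardy}
\int_\R e^{-t}\big(K\dot a^2-a^4\big)\,dt=K\int_\R e^{-t}\big(\dot a-aP(a^2)\big)^2dt\ \ge0 .
\end{equation}

\subsection{Two admissible profiles}

\begin{lemma}\label{L:prof}
\begin{enumerate}
\item[(i)] For every $c\in(0,c_\star)$, there is an admissible triple $(a,\theta,c)$ such that $a$ vanishes on a half-line.
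\item[(ii)] There is an admissible triple with $c>0.83$ such that $a(t-\theta)=a(t)/A$ for $t\le0$, where $A=11/5$, and $\dot a$ is bounded away from $0$ on $[-\theta,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a_0$ solve $\dot a_0=a_0P(a_0^2)$ with $a_0(0)=1/2$, continued by $1$ once it reaches that value. Since $P(0)=1$, we have $a_0(t)=\mathcal O(e^{3t/4})$ as $t\to-\infty$. Let $a$ equal $a_0$ on $[-T,T]$, $0$ on $(-\infty,-T-1]$ and $1$ on $[T+1,\infty)$, and be affine on the two remaining intervals.

The right-hand side of \eqref{hardy} is $\mathcal O(e^{-T/2})$, while $\int e^{-t}a^4\ge1/16$. As $2c^2<K$, we get $\int e^{-t}(a^4-2c^2\dot a^2)>0$ for large $T$. This remains true after translating $a$ so that $a=1$ on $[0,\infty)$. After multiplication by $\theta e^{-t}$, the difference of the two sides of \eqref{adm} is a Riemann sum of this integral. The integrand is piecewise continuous, vanishes near $-\infty$, and equals $e^{-t}$ for $t>0$. The sums therefore converge uniformly in $t$, and \eqref{adm} holds for small $\theta$.

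(ii) Let $\Gamma=5/2$ and $\theta=\ln\Gamma$. It suffices to verify \eqref{adm} on $(-\theta,0)$. With $s=Aa$, summing the geometric series turns it into
\[
\frac{2c^2\dot s^2}{A^2-\Gamma}\le\frac{s^4}{A^4-\Gamma}+\frac1{\Gamma-1}.
\]
Take the increasing solution with equality and $s(-\theta)=1$. The matching condition $s(0)=A$ holds when
\[
c=\frac{\ln\Gamma}{I}\sqrt{\frac{A^2-\Gamma}{2(\Gamma-1)}},\qquad
I=\int_1^{A}\frac{ds}{\sqrt{1+Cs^4}},\qquad C=\frac{\Gamma-1}{A^4-\Gamma}<0.0717 .
\]
Simpson's rule with step $0.15$ gives $0.97467\ldots$ for $I$. On the strip $|\operatorname{Im}s|\le1$ we have $\operatorname{Re}s^4\ge-8$, so the integrand is analytic there and bounded by $1.54$. By Cauchy's estimate, its fourth derivative is at most $37$ in absolute value on $\R$, and the quadrature error is below $1.3\cdot10^{-4}$. Thus $I<0.9749$, which gives $c>0.83$. Finally, $A^2>\Gamma$ ensures $\int e^{-t}a^2<\infty$.
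\end{proof}

\begin{remark}
Constant friction corresponds to $a(t)=\min\{e^{\lambda t},1\}$ and $\theta\to0$. Then \eqref{adm} becomes $c^2\le\frac{2(2\lambda-1)}{\lambda(4\lambda-1)}$. The best choice, $\lambda=\frac{2+\sqrt2}4$, gives the constant $2(\sqrt2-1)$ of \cite{WP}. In contrast, \eqref{hardy} asks each particle to slow down as it ages, so particles of different ages need different trajectories.
\end{remark}

\section{Inertial algorithms}\label{S:alg}

In this section, we turn every admissible triple into an algorithm with constant arbitrarily close to $c$.

\subsection{Discretization and energy estimates}

For $x\in H$, write $g=\nabla f(x)$, $y=x-g$ and $\psi=f(x)-f^*-\frac12\|g\|^2$, as in \cite{PPR,WP}. The descent lemma and the interpolation inequality for smooth convex functions \cite{THG} give, for any two points $x,x'$ and any $x^*\in S$,
\begin{equation}\label{interp}
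f(y)-f^*\le\psi,\qquad \psi\le\psi'+\ip g{y-y'},\qquad \psi\le\ip g{y-x^*}.
\end{equation}

Fix an admissible triple and $\eta\in(0,\frac12]$. Put $q'=(1-\eta)q$. Let $\tau$ be the largest number not exceeding $(1-\eta)c\sqrt q$ for which $\theta/\tau$ is an integer, so that $\tau\sim(1-\eta)c\sqrt q$ as $q\to0$. At step $k\ge0$, set
\[
\nu_j=e^{j\theta},\qquad w_j=a(k\tau-j\theta)^2,\qquad \sigma=\sum_j\nu_jw_j^2 .
\]
A superscript $+$ refers to step $k+1$, and particle $j$ is \emph{active} if $w_j^+>w_j$.

One initial query at $x_0$ gives a pair $(y,\psi)$, and we start with $y_j=z=y$ and $\psi_j=\psi$ for all $j$. In each subsequent round, every active particle performs
\begin{equation}\label{alg1}
x_j=z+\frac{w_j}{w_j^+}(y_j-z),\qquad g_j=\nabla f(x_j),\qquad y_j^+=x_j-g_j,
\end{equation}
and $\psi_j^+$ is the value of $\psi$ at $x_j$. For the other particles, we set $g_j=0$ and leave $(y_j,\psi_j)$ unchanged. The new center $z^+$ is defined by
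\begin{equation}\label{alg2}
\sum_j\nu_j(w_j^+)^2(y_j^+-z^+)=\sum_j\nu_jw_j^2(y_j-z)+\frac1{q'}\sum_j\nu_j(w_j^+-w_j)g_j .
\end{equation}
The output at step $k$ is $\hat x_k=y_j$ with $j=\lfloor k\tau/\theta\rfloor$, a particle that has already stopped. The values $\psi_j$ are only used in the analysis. For the profiles of Lemma \ref{L:prof}, there are finitely many distinct vectors at each step, and all sums converge.

With $u_j=y_j-z$ and $x^*\in S$, define
\[
E=\sum_j\nu_jw_j\psi_j+\frac{q'}2\sum_j\nu_jw_j^2\big(\|z-x^*\|^2-\|y_j-x^*\|^2\big),\qquad
Y=q\sum_j\nu_jw_j^2\|u_j\|^2 .
\]
The next estimate is proved in Appendix \ref{A:step}. It does not use \eqref{QG}.

\begin{lemma}\label{L:step}
For active $j$, let $s_j=\ip{g_j}{y_j^+-x^*}-\psi_j^+\ge0$. If $q$ is small enough, depending only on $\eta$, then
\[
E^+-E+\sum_{j\ \mathrm{active}}\nu_j(w_j^+-w_j)s_j\le\frac{5q}\eta\,Y .
\]
\end{lemma}

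\begin{proposition}\label{P:rate}
Let $f\in\F_q$, with $q$ small enough. There is $C$, depending only on $(a,\theta,\eta)$, such that
\begin{equation}\label{rate}
f(\hat x_k)-f^*\le C\,e^{-(\tau-20q/\eta^2)k}\big(f(x_0)-f^*\big),\qquad k\ge0.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{QG} and \eqref{interp}, $\psi_j\ge\frac q2\|y_j-x^*\|^2$. Since $w_j^2\le w_j$, we obtain
\begin{equation}\label{coer}
E\ge\eta\sum_j\nu_jw_j\psi_j+\frac{q'}2\sum_j\nu_jw_j^2\|z-x^*\|^2\ge\frac\eta4\,Y,
\end{equation}
where the last step uses $\|u_j\|^2\le2\|y_j-x^*\|^2+2\|z-x^*\|^2$ and $q'\ge\eta q$. Lemma \ref{L:step} now gives $E^+\le(1+20q/\eta^2)E$. Initially, $E\le(f(x_0)-f^*)\sum_j\nu_ja(-j\theta)^2$. The output particle has $w_j=1$ and $\nu_j\ge e^{k\tau-\theta}$, so \eqref{coer} yields $E\ge\eta e^{k\tau-\theta}(f(\hat x_k)-f^*)$.
\end{proof}

\subsection{Several gradients per round}

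\begin{theorem}\label{T:par}
For every $c<c_\star$, there is a width $m$ such that $c_m^-\ge c$.
\end{theorem}

\begin{proof}
Use the triple of Lemma \ref{L:prof}(i), and let $a=0$ on $(-\infty,-T]$. An active particle satisfies $k\tau<j\theta<(k+1)\tau+T$. Hence there are at most $T/\theta+2$ of them, independently of $q$ and $\eta$. Apply Proposition \ref{P:rate}, and let $q\to0$ and then $\eta\to0$.
\end{proof}

\subsection{One gradient per round and possibly multiple minimizers}

For the triple of Lemma \ref{L:prof}(ii), the active particles are those that have not yet stopped. They share the ratio $w_j/w_j^+=:1-p$, because $\theta/\tau$ is an integer. By induction, they share one position $y$ and one query point. The algorithm thus reduces to the two-sequence method
\begin{equation}\label{seq}
x=z+(1-p)(y-z),\qquad y^+=x-\nabla f(x),\qquad z^+=z+\alpha(y-z)-\kappa\nabla f(x).
\end{equation}
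Its coefficients are periodic in $k$. By \eqref{alg2}, with sums over the active particles,
\[
\alpha=\frac1{\sigma^+}\sum\nu_jw_j(w_j^+-w_j)\le p,\qquad
\kappa=\frac1{\sigma^+}\sum\nu_j\Big((w_j^+)^2+\frac{p\,w_j^+}{q'}\Big).
\]

\begin{theorem}\label{T:seq}
For small $q$, method \eqref{seq} satisfies \eqref{rate} for every convex $1$-smooth function with quadratic growth \eqref{QG}, whatever its solution set. In particular, $c_1^->0.83$.
\end{theorem}

\begin{proof}
For $f\in\F_q$, this is Proposition \ref{P:rate}. In general, let $g^i$ be the gradient computed at step $i$, let $(y^{i+1},\psi^{i+1})$ be the pair it produces, and let $\lambda_i=\sum_j\nu_j(w_j^+-w_j)$ at that step. The affine function
\[
s^i(x)=\ip{g^i}{y^{i+1}-x}-\psi^{i+1}
\]
is nonnegative on $S$. By Lemma \ref{L:step}, $\tilde E=E+\sum_{i<k}\lambda_is^i(x^*)$ satisfies $\tilde E^+\le\tilde E+5qY/\eta$.

Treating the gradients as indeterminates, write $u_j=\sum_{i<k}c_{ji}g^i$. Then \eqref{alg2} gives $q'\sum_j\nu_jw_j^2c_{ji}=\lambda_i$. We claim that $c_{ji}\ge0$. With $u=y-z$ and $g=\nabla f(x)$, \eqref{seq} reads
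\[
u^+=(1-p-\alpha)u+(\kappa-1)g,\qquad y-y^+=pu+g .
\]
Here $p$ is of order $\tau$. The first active particle carries a fixed fraction of $\sigma^+$, so $\kappa$ is at least of order $\tau/q$, which tends to infinity. Thus all coefficients above are nonnegative for small $q$. Stopped particles sit at earlier values of $y$, and the claim follows.

We can now write $\tilde E=\sum_j\nu_jw_j\psi_j+q'\sum_j\nu_jw_j^2\,\Omega_j(x^*)$, where
\[
\Omega_j(x)=\tfrac12\|z-x\|^2-\tfrac12\|y_j-x\|^2+\sum_{i<k}c_{ji}s^i(x).
\]
The gradient of $\Omega_j$ is $u_j-\sum_ic_{ji}g^i=0$, so $\Omega_j$ is constant. Evaluating it at the projection $x_j^*$ of $y_j$ onto $S$ gives $\Omega_j\ge\frac12\|z-x_j^*\|^2-\frac12\|y_j-x_j^*\|^2$. Therefore \eqref{coer} holds for $\tilde E$, with $x_j^*$ in place of $x^*$ in the $j$-th term. The proof of Proposition \ref{P:rate} applies unchanged.
\end{proof}

\section{Lower bounds}\label{S:low}

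Throughout this section, $x_0=0$ and $\hat q=q/(1-q)$. We use the following standard fact. If $h$ is closed and convex, $h(x^*)=0$, and $h\ge\frac{\hat q}2\|\cdot-x^*\|^2$, then the Moreau envelope
\[
f(x)=\min_y\Big\{h(y)+\tfrac12\|x-y\|^2\Big\}
\]
belongs to $\F_q$, has minimizer $x^*$, and satisfies $\nabla f(x)=x-\prox_h(x)$. Also, for $f\in\F_q$,
\begin{equation}\label{ratio}
\frac{f(\hat x)-f^*}{f(x_0)-f^*}\ge q\,\frac{\|\hat x-x^*\|^2}{\|x_0-x^*\|^2}.
\end{equation}

\subsection{Arbitrary width}

We discretize the two terms on the left of \eqref{hardy} in blocks. Inside each block, we use a maximum of pieces, in the spirit of the worst-case function of \cite{Drori}.

\begin{theorem}\label{T:lowpar}
For every $m$, we have $c_m^+\le c_\star$.
\end{theorem}

\begin{proof}
Let $\beta_1=2$ and $\beta_{j+1}=\beta_j\big(1+\frac1{2(\beta_j-1)}\big)^2$. This sequence increases, and $\beta_j/j\to1$. Fix $J\ge2$. For small $q$, let $\theta$ be the small solution of $\theta e^{-\theta}=c_\star\sqrt{\hat qJ\beta_J}$. Given $N$, put $I=\lceil N/(J-1)\rceil+1$.

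Consider $\R^{I\times J}$, ordered lexicographically, with the norm $\|\xi\|^2=\sum_{i,j}e^{-i\theta}\xi_{i,j}^2$. Write $\xi_{i,0}=\xi_{i-1,J}$ and $\xi_{1,0}=0$. Define
\[
h(\xi)=\sum_{i=1}^Ie^{-i\theta}\max_{1\le j\le J}\frac{\big(\sqrt{\xi_{i,j}}-\sqrt{\xi_{i,0}}\big)_+^2}{\beta_j}
\]
on $[0,1]^{I\times J}$, and $h=+\infty$ elsewhere. This function is closed and convex, because $(\sqrt s-\sqrt t)_+^2=\sup_{0\le\kappa<1}\big(\kappa s-\frac\kappa{1-\kappa}t\big)$.

\emph{Growth.} Let $a_0=0$ and $a_i=\max\{\sqrt{\xi_{i',j}}:i'\le i,\ j\le J\}$. Then
\[
h(\xi)\ge\frac1{\beta_J}\sum_ie^{-i\theta}(a_i-a_{i-1})^2,\qquad \|\xi\|^2\le J\sum_ie^{-i\theta}a_i^4 .
\]
Apply \eqref{hardy} to the piecewise affine function with $a(i\theta)=a_i$, extended by constants. Since it is nondecreasing, we get
\[
\frac{Ke^\theta}\theta\sum_ie^{-i\theta}(a_i-a_{i-1})^2\ge\theta e^{-\theta}\sum_ie^{-i\theta}a_i^4 .
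\]
By the choice of $\theta$, it follows that $h(\xi)\ge\frac{\hat q}2\|\xi\|^2$.

\emph{Chain property.} Let $j<J$, and suppose that all coordinates of $\xi$ from $(i,j)$ on equal $1$. We claim that all coordinates of $\prox_h(\xi)$ after $(i,j)$ equal $1$. Let $\tilde h\le h$ be obtained by deleting the pieces with index after $(i,j)$, and let $y=\prox_{\tilde h}(\xi)$. Its coordinates after $(i,j)$ equal $1$, so it suffices to show that $h(y)=\tilde h(y)$.

The later blocks vanish at $y$. Put $s=\sqrt{y_{i,j}}$ and $d=(s-\sqrt{y_{i,0}})_+$. The coordinate $(i,j)$ appears in one piece only, whose slope is at most $1/\beta_j$. Optimality in this coordinate gives first $s^2\ge1-1/\beta_j$, and then $1-s^2\le d/(\beta_js)$. Hence
\[
1-s\le\frac d{2\beta_js^2}\le\frac d{2(\beta_j-1)},\qquad\text{so that}\qquad
\frac{(1-\sqrt{y_{i,0}})^2}{\beta_{j+1}}\le\frac{d^2}{\beta_j}.
\]
The deleted pieces of block $i$ do not exceed piece $j$, which proves the claim.

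\emph{Resisting oracle.} Given orthonormal vectors $e_{i,j}\in H$, set $\xi_{i,j}=1-e^{i\theta/2}\ip x{e_{i,j}}$. Let $f(x)$ be the Moreau envelope of $h$ at $\xi$, plus half the squared distance from $x$ to the span of the $e_{i,j}$. Then $f\in\F_q$.

We choose the $e_{i,j}$ in order, while the method runs. After seeing the queries of a round, we choose the next vector, or the next two if the first has $j=J$, orthogonal to all queries so far. All later vectors will be orthogonal to these queries as well. By the chain property, the answers involve only the vectors already chosen. After $N$ rounds, at most $NJ/(J-1)$ vectors have been used, and we take the remaining ones orthogonal also to $\hat x$.

Then $\|\hat x-x^*\|^2\ge e^{-I\theta}$ and $\|x^*\|^2\le J/\theta$. By \eqref{ratio}, $r_m(q)\le\theta/(J-1)$. Thus $c_m^+\le c_\star\sqrt{J\beta_J}/(J-1)$, and we let $J\to\infty$.
\end{proof}

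\subsection{An adaptive oracle for sequential methods}

By Theorem \ref{T:par}, an argument that goes below $c_\star$ must use the fact that queries arrive one at a time. We construct the function from the queries themselves. History-dependent hard instances have been used for a different purpose in \cite{GSW}.

Set $z_0=0$. In round $k$, the oracle picks $\Delta_k>0$ and receives the query $x_k$. It takes a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$, and sets $z_k=z_{k-1}+\sqrt{\Delta_k}\,e_k$. It then finds a probability vector $(\lambda_{k1},\dots,\lambda_{k,k-1},p_k)$ that minimizes
\begin{equation}\label{QP}
\sum_{i<k}\lambda_{ki}\psi_i+\frac{p_k^2\Delta_k}4+\frac12\Big\|x_k-\sum_{i<k}\lambda_{ki}y_i-p_kz_{k-1}\Big\|^2,
\end{equation}
and defines
\begin{equation}\label{nodes}
y_k=\sum_{i<k}\lambda_{ki}y_i+p_k\frac{z_{k-1}+z_k}2,\qquad
\psi_k=\sum_{i<k}\lambda_{ki}\psi_i+\frac{p_k^2\Delta_k}4 .
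\end{equation}
It returns the gradient $g_k=x_k-y_k$ and the value $\psi_k+\frac12\|g_k\|^2$. After round $N$, it picks $\Delta_{N+1}>0$ and a unit vector $e_{N+1}$ orthogonal to $\hat x$ and to all $x_k,e_k$ with $k\le N$. Finally, it sets $x^*=z_N+\sqrt{\Delta_{N+1}}\,e_{N+1}$.

\begin{lemma}\label{L:oracle}
If $\psi_n\ge\frac{\hat q}2\|y_n-x^*\|^2$ for all $n\le N$, then the answers are those of a function in $\F_q$ with minimizer $x^*$.
\end{lemma}

\begin{proof}
Let $\ell_k(x)=\psi_k+\ip{g_k}{x-y_k}$. Write $y_k=\bar y+\frac12p_k\sqrt{\Delta_k}\,e_k$ and $\bar g=x_k-\bar y$, so that $\bar y,\bar g\perp e_k$. The partial derivatives of \eqref{QP} are $\psi_i-\ip{\bar g}{y_i}$ and $\frac12p_k\Delta_k-\ip{\bar g}{z_{k-1}}$. By optimality, each of them is at least their weighted mean, which equals
\[
\psi_k+\tfrac14p_k^2\Delta_k-\ip{\bar g}{\bar y}=\ell_k(0).
\]
Since $g_k=\bar g-\frac12p_k\sqrt{\Delta_k}\,e_k$ is orthogonal to $e_j$ for $j>k$, these inequalities say that
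\[
\ell_k(y_i)\le\psi_i\quad(i<k),\qquad \ell_k(z_j)=\ell_k(x^*)\le0\quad(j\ge k).
\]
Also $\ell_k(y_k)=\psi_k$. Induction on \eqref{nodes} then gives $\ell_k(y_i)\le\psi_i$ for $i>k$.

Let $h$ be the largest convex function with $h(x^*)\le0$ and $h(y_i)\le\psi_i$ for all $i$. It is polyhedral, and it majorizes every $\ell_k$ as well as $\frac{\hat q}2\|\cdot-x^*\|^2$. Thus $h(y_k)=\psi_k$ and $g_k\in\partial h(y_k)$, so $y_k=\prox_h(x_k)$. The Moreau envelope of $h$ is the required function.
\end{proof}

We now express the hypothesis of Lemma \ref{L:oracle} in scalar terms. From here on, put
\[
\tau=c_\star\sqrt{\hat q},\qquad v_k=\frac{p_k}{2\tau},
\]
with $v_k=0$ for $k>N$. The number $v_k$ measures the friction of the method in round $k$.

Fix $n\le N$. Start a random walk at $n$ that, from $k$, moves to $i<k$ with probability $\lambda_{ki}$ and stops with probability $p_k$. Let $\pi_k$ be the probability that it visits $k$, and let $w_k$ be the probability that it stops at an index at most $k$. Since $p_1=1$,
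\begin{equation}\label{walk}
w_0=0,\qquad w_k-w_{k-1}=2\tau\pi_kv_k,\qquad 0\le\pi_k\le w_k,\qquad w_k=1\ \text{ for large }k.
\end{equation}
Unrolling \eqref{nodes} gives $\psi_n=\tau^2\sum_k\Delta_k\pi_kv_k^2$ and $y_n=\frac12\sum_k\pi_kp_k(z_{k-1}+z_k)$. The coordinate of $x^*-y_n$ along $e_k$ is therefore $\frac12\sqrt{\Delta_k}\,(w_{k-1}+w_k)$. Since $\tau^2=K\hat q/2$, the hypothesis of Lemma \ref{L:oracle} follows from
\begin{equation}\label{slack}
\mathcal S:=\tau\sum_{k\ge1}\Delta_k\big(K\pi_kv_k^2-w_k^2\big)\ge0 .
\end{equation}
The sequences $(\pi_k)$ and $(w_k)$ depend on $n$, but $(v_k)$ does not. This is the restriction that a sequential method cannot escape.

\subsection{Sequential methods are strictly slower}

We let $\Delta_k$ decay slightly more slowly than $e^{-\tau k}$. To endanger \eqref{slack}, a method must then nearly attain equality in \eqref{hardy}. This requires a long stretch with $v_k\approx1$, followed by a slowdown. The oracle recognizes this pattern and briefly accelerates the decay of $\Delta_k$. Because the pattern is long, these corrections are rare.

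Let $\bar w$ satisfy $P(\bar w)=7/8$, and let $\omega$ solve
\begin{equation}\label{omega}
\dot\omega=2\omega P(\omega),\qquad\omega(0)=\bar w .
\end{equation}
Let $0<t_1<t_2$ be the times at which $P(\omega)$ equals $1/2$ and $1/4$, and put $\ell=(t_2-t_1)/3$. Split the positive integers into consecutive \emph{groups} of $\lceil\ell/\tau\rceil$ indices. A group is \emph{fast} if $v_k\ge3/4$ for more than half of its indices, and \emph{slow} otherwise.

Fix a positive integer $\Lambda$. Whenever $\Lambda$ consecutive fast groups are immediately followed by a slow one, the next group is called an \emph{alarm}. Let $\chi_k=1$ if $k$ belongs to an alarm, and $\chi_k=0$ otherwise. Note that $\chi_k$ depends only on $v_1,\dots,v_{k-1}$. For $0<\delta\le\frac1{2\Lambda}$ and $\tau\le\delta/5$, the oracle uses
\begin{equation}\label{strategy}
\Delta_1=1,\qquad\Delta_{k+1}=(1-\tau\rho_k)\Delta_k,\qquad
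\rho_k=1-\delta+\tfrac12\Lambda\delta\chi_k\in\big[\tfrac12,\tfrac54\big].
\end{equation}

Given nonnegative sequences satisfying \eqref{walk}, write
\[
P_k=P(w_{k-1}),\qquad d_k=\pi_k(v_k-P_k)^2+(w_k-\pi_k)P_k^2,
\]
and
\[
M=\tau\sum_k\Delta_kw_k,\qquad D=\tau\sum_k\Delta_kd_k,\qquad X=\tau\sum_k\Delta_k\chi_kw_k .
\]
We begin with a discrete version of \eqref{hardy}.

\begin{lemma}\label{L:cal}
We have $\mathcal S\ge D-3\delta M+\frac12\Lambda\delta X$.
\end{lemma}

\begin{proof}
Summation by parts and the concavity of $\varphi$ give
\[
\tau\sum_k\rho_k\Delta_k\varphi(w_k)=\sum_k\Delta_k\big(\varphi(w_k)-\varphi(w_{k-1})\big)\le2K\tau\sum_k\Delta_k\pi_kv_kP_k .
\]
Consequently,
\[
\mathcal S\ge\tau\sum_k\Delta_k\Big[K\pi_k(v_k-P_k)^2-K\pi_kP_k^2+\big(\varphi(w_k)-w_k^2\big)+(\rho_k-1)\varphi(w_k)\Big].
\]
By \eqref{phi}, the monotonicity of $\varphi$, and $K<2$,
\[
\varphi(w_k)-w_k^2\ge Kw_{k-1}P_k^2-2(w_k-w_{k-1})\ge Kw_kP_k^2-4(w_k-w_{k-1}).
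\]
Moreover, $\sum_k\Delta_k(w_k-w_{k-1})=\tau\sum_k\rho_k\Delta_kw_k\le\frac54M$, and $w\le\varphi(w)\le2w$. Hence
\[
\mathcal S\ge KD-5\tau M-2\delta M+\tfrac12\Lambda\delta X .
\]
The result follows from $K>1$ and $5\tau\le\delta$.
\end{proof}

The next lemma shows that a small value of $D$ always triggers an alarm at the right time. Its proof is in Appendix \ref{A:alarm}.

\begin{lemma}\label{L:alarm}
There is an absolute constant $\kappa_0>0$ with the following property. For every $\Lambda$, there is $\delta\in(0,\frac1{2\Lambda}]$ such that, for all $\tau\le\delta/5$ and all nonnegative sequences satisfying \eqref{walk},
\[
D<3\delta M\quad\Longrightarrow\quad X\ge\kappa_0M .
\]
\end{lemma}

We can now prove the main result of this section.

\begin{theorem}\label{T:lowseq}
There is $\delta>0$ such that $c_1^+\le(1-\delta/2)\,c_\star$.
\end{theorem}

\begin{proof}
Fix $\Lambda\ge6/\kappa_0$, take $\delta$ from Lemma \ref{L:alarm}, and let $q$ be so small that $\tau\le\delta/5$. Run any sequential method for $N$ rounds against the oracle with strategy \eqref{strategy}. For each $n\le N$, either $D\ge3\delta M$ or $\frac12\Lambda\delta X\ge3\delta M$. In both cases, Lemma \ref{L:cal} gives \eqref{slack}. By Lemma \ref{L:oracle}, the answers come from some $f\in\F_q$.

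Every alarm is preceded by its own $\Lambda$ fast groups, so $\sum_{k\le N}\chi_k\le N/\Lambda$. Hence $\sum_{k\le N}\rho_k\le(1-\delta/2)N$. Using $\ln(1-s)\ge-s-s^2$ on $[0,\frac12]$, we obtain
\[
\|\hat x-x^*\|^2\ge\Delta_{N+1}\ge\exp\Big(-\big((1-\tfrac\delta2)\tau+2\tau^2\big)N\Big).
\]
On the other hand, $\|x^*\|^2\le\sum_k\Delta_k\le2/\tau$. By \eqref{ratio}, $r_1(q)\le(1-\delta/2)\tau+2\tau^2$. Divide by $\sqrt q$ and let $q\to0$.
\end{proof}

Theorem \ref{main} follows from Theorems \ref{T:par}, \ref{T:seq}, \ref{T:lowpar} and \ref{T:lowseq}.

\section{Conclusions}

Under quadratic growth, the speedup of first-order methods stops exactly at $c_\star$. A swarm of inertial particles approaches this constant, while every deterministic sequential method stays a fixed amount below it. Unlike in the convex and strongly convex classes, sequential and parallel oracle complexities therefore differ at leading order. The exact sequential constant, which lies strictly between $0.83$ and $c_\star$, remains open. So does the question of whether two queries per round already suffice for a separation.

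\appendix

\section{Proof of Lemma \ref{L:P}}\label{A:P}

The $b_n$ are positive, and they are bounded by $(2/3)^n$ times the Catalan numbers. Thus $R>0$. On $[0,R)$, the function $Q(x)=1-\sum_nb_nx^n$ is strictly decreasing, and \eqref{bn} is equivalent to
\begin{equation}\label{Q}
\int_0^xQ(s)\,ds=x^2+xQ(x)^2 .
\end{equation}
Differentiation gives $2xQQ'=Q-Q^2-2x$, so $Q$ has no zero in $(0,R)$. Hence $0<Q(x)\le1-2x/3$, the radius $R$ is finite, and $Q(R^-)\ge0$ exists. If this limit were positive, the differential equation would continue $Q$ analytically across $R$. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at its radius of convergence. Thus $Q(R^-)=0$, that is, $\sum_nb_nR^n=1$. Substituting $x=Rw$ in \eqref{Q} gives \eqref{phi}.

For the numerical bounds, we have $b_2=\frac4{15}$, $b_3=\frac{64}{315}$ and $b_4=\frac{1616}{8505}$. At $x=R$, \eqref{Q} reads $R+\sum_n\frac{b_nR^n}{n+1}=1$. Together with $\sum_nb_nR^n=1$, this yields
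\[
R+\sum_{n\le4}\frac{b_nR^n}{n+1}\le1\le R+\frac16+\sum_{n\le4}\Big(\frac1{n+1}-\frac16\Big)b_nR^n .
\]
Both outer expressions increase with $R$. The first exceeds $1.003$ at $0.7$, and the second is below $0.999$ at $0.66$. \qed

\section{Proof of Lemma \ref{L:step}}\label{A:step}

Take $x^*=0$, and omit the index $j$ in all sums. Put
\[
G=\sum\nu(w^+-w)g,\qquad U=\sum\nu w^+\|g\|^2,\qquad V=\sum\nu w^2u,\qquad\zeta=z^+-z .
\]
Then $V^+=V+G/q'$ by \eqref{alg2}, and
\[
E=\sum\nu w\psi-\frac{q'}2\sum\nu w^2\|u\|^2-q'\ip zV .
\]
For an active particle, \eqref{interp} and \eqref{alg1} give
\[
w^+\psi^+-w\psi+(w^+-w)s\le\ip g{w^+y^+-wy}=(w^+-w)\ip gz-w^+\|g\|^2 .
\]
Every particle satisfies $w^+(u^++\zeta)=wu-w^+g$. Squaring and summing, we get
\[
\sum\nu(w^+)^2\|u^+\|^2+2\ip\zeta{V^+}+\sigma^+\|\zeta\|^2\ge\sum\nu w^2\|u\|^2-2\sum\nu ww^+\ip ug .
\]
When these relations are combined, the terms in $\ip Gz$ and $\ip\zeta{V^+}$ cancel, leaving
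\begin{equation}\label{inc}
E^+-E+\sum\nu(w^+-w)s\le-U+\frac{q'\sigma^+}2\|\zeta\|^2+q'\sum\nu ww^+\ip ug .
\end{equation}
By the Cauchy--Schwarz inequality, the last term is at most $\sqrt{qYU}$.

To estimate $\zeta$, we use \eqref{adm} and the monotonicity of $a$:
\begin{equation}\label{speed}
\sum_{\rm active}\nu\frac{(w^+-w)^2}{w^+}\le4\sum\nu\big(\sqrt{w^+}-\sqrt w\big)^2
\le4\tau\int_{k\tau}^{(k+1)\tau}\sum_j\nu_j\dot a(t-j\theta)^2dt\le\frac{2\tau^2\sigma^+}{c^2}.
\end{equation}
Multiplying $w^+(u^++\zeta)=wu-w^+g$ by $\nu w^+$ and summing gives
\[
\sigma^+\zeta=-\frac G{q'}-\sum\nu(w^+)^2g+\sum\nu w(w^+-w)u .
\]
By Cauchy--Schwarz, \eqref{speed} and $\tau^2\le(1-\eta)c^2q'$, the squared norms of these three terms are at most $2(1-\eta)\sigma^+U/q'$, $\sigma^+U$ and $2\sigma^+Y$, respectively. Therefore
\[
\sqrt{\frac{q'\sigma^+}2}\,\|\zeta\|\le\big(\sqrt{1-\eta}+\sqrt q\big)\sqrt U+\sqrt{qY}.
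\]
For small $q$, we have $(\sqrt{1-\eta}+\sqrt q)^2\le1-\eta/2$. The right-hand side of \eqref{inc} is then at most
\[
-\frac\eta2U+3\sqrt{qYU}+qY\le\Big(1+\frac9{2\eta}\Big)qY\le\frac{5q}\eta Y,
\]
as claimed. \qed

\section{Proof of Lemma \ref{L:alarm}}\label{A:alarm}

Set $\kappa_0=\frac18\,\ell\,\bar w\,e^{-2(t_2+2\ell)}$, and fix $\Lambda$. Consider any sequence of instances with $\delta\to0$, $\tau\le\delta/5$ and $D<3\delta M$. It suffices to show that $X\ge\kappa_0M$ eventually. Let $k_0$ be the first index with $w_{k_0}\ge\bar w$, and assign to each index $k$ the time $(k-k_0)\tau$. For $k\le0$, set $w_k=\pi_k=v_k=0$.

\emph{Step 1: $M\le8\Delta_{k_0}$.} Write
\begin{equation}\label{dode}
w_k-w_{k-1}=2\tau(w_kP_k+\varrho_k),\qquad\varrho_k=\pi_k(v_k-P_k)-(w_k-\pi_k)P_k .
\end{equation}
By Cauchy--Schwarz, $\varrho_k^2\le w_kd_k$, so $\tau\sum_k\Delta_k|\varrho_k|\le\sqrt{MD}\le\sqrt{3\delta}\,M$. Let $M_0=\tau\sum_{k\le k_0}\Delta_kw_k$. For $k\le k_0$ we have $P_k\ge7/8$. Summing by parts,
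\[
\frac74M_0-2\sqrt{3\delta}\,M\le\sum_{k\le k_0}\Delta_k(w_k-w_{k-1})\le\Delta_{k_0}+\frac54M_0 .
\]
Also $M-M_0\le\tau\sum_{k>k_0}\Delta_k\le2\Delta_{k_0}$. Thus $M\le4\Delta_{k_0}+4\sqrt{3\delta}\,M$. For small $\delta$, this gives $M\le8\Delta_{k_0}$ and $D\le24\,\delta\Delta_{k_0}$.

\emph{Step 2: the friction follows the extremal.} By \eqref{strategy}, $\Delta_k\ge\Delta_{k_0}$ for $k\le k_0$, and $\Delta_k\ge e^{-2t}\Delta_{k_0}$ if $k$ has time $t\ge0$. By Step 1, $\tau\sum d_k\to0$, where the sum runs over any fixed bounded time window. Hence $\varrho$, viewed as a step function of time, tends to $0$ in $L^2_{\rm loc}$.

By \eqref{dode}, the piecewise affine interpolants of $(w_k)$ are equicontinuous on bounded intervals, and every locally uniform limit solves \eqref{omega}. Since $P$ is locally Lipschitz on $[0,1)$ and $\omega(t_2)<1$, the interpolants converge to $\omega$ uniformly on $[-T,t_2]$, where $T=(\Lambda+3)\ell$. On this interval, $\omega$ and $P(\omega)$ are bounded away from $0$. In particular, the interval eventually contains only positive indices. Finally,
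\[
d_k\ge w_k\min\{(v_k-P_k)^2,\,P_k^2\},
\]
so the step function defined by $(v_k)$ converges to $P(\omega)$ in measure on $[-T,t_2]$.

\emph{Step 3: an alarm occurs.} The duration of a group tends to $\ell$. On $[-T,0]$ we have $P(\omega)\ge7/8$. Eventually, all groups contained in this interval are fast, and there are at least $\Lambda$ of them. On $[t_1,t_2]$ we have $P(\omega)\le1/2$, so this interval eventually contains a slow group.

The first slow group after the fast ones therefore ends at a time in $(0,t_2]$. The next group is an alarm, and it is contained in $[0,t_2+2\ell]$. On it, $w_k\ge\bar w$. It follows that
\[
X\ge\ell\,\bar w\,e^{-2(t_2+2\ell)}\Delta_{k_0}=8\kappa_0\Delta_{k_0}\ge\kappa_0M,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere, A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930.

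\bibitem{ADR} J.-F. Aujol, C. Dossal, A. Rondepierre. Convergence rates of the Heavy-Ball method under the {\L}ojasiewicz property. Math. Program. 198 (2023).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS (2019).

\bibitem{DG} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. 21 (2020).

\bibitem{Drori} Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity 39 (2017).

\bibitem{DT} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022).

\bibitem{GSW} B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: A subgame perfect gradient method. Preprint (2024).

\bibitem{NNG} I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. Math. Program. 175 (2019).

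\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994).

\bibitem{NY} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

\bibitem{PPR} C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. Appl. Math. Optim. 88 (2023).

\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v c. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

\bibitem{PS} S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

\bibitem{RG} J. Renegar, B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. Found. Comput. Math. 22 (2022).

\bibitem{ITEM} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. Math. Program. 199 (2023).

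\bibitem{THG} A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017).

\bibitem{TMM} B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. 2 (2018).

\bibitem{WP} Z. Wang, J. Peypouquet. A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach. arXiv:2502.16953.

\end{thebibliography}

\end{document}
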